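\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\poly}{poly}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RIP}{\mathsf{RIP}}
\newcommand{\MRIP}{\mathsf{MRIP}}
\newcommand{\Ppar}{\mathsf{P}_{||}^{\mathsf{NP}}}
\newcommand{\Pgam}{\mathsf{P}_{||}^{\mathsf{NP}[\gamma(n)]}}

\title{Efficient Rational Proofs from a Single Bid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a rational proof, a verifier pays its provers so that they earn the most by
reporting the correct answer. Chen, McCauley and Singh showed that rational
proofs with cooperating provers, a logarithmic-time random-access verifier and
polynomial utility gap capture exactly $\Ppar$, whether the communication is
polynomial or logarithmic.

We give a short, self-contained proof of this theorem. The provers make one bid,
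consisting of an answer and a number. The verifier runs one classical test of the
bid and, if it passes, pays a binary fraction that ends in that number. The
protocol uses two provers and three rounds. The same argument proves their
characterization of one-round protocols with logarithmic space and randomness:
for polynomially bounded, polynomial-time computable $\gamma$, utility gap
$O(\gamma(n))$ corresponds exactly to $O(\gamma(n))$ parallel $\NP$ queries.
\end{abstract}

\section{Introduction}\label{sec:intro}

A client who buys a computation from a service provider needs a reason to
believe the result, and that reason should cost much less than the computation.
Interactive proofs supply one: a false claim is likely to be rejected. Rational
proofs, introduced by Azar and Micali~\cite{AM12}, use the client's money
instead. The client (the \emph{verifier}) publishes a payment rule under which
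the providers (the \emph{provers}) can maximize their expected payment only by
giving the right answer. The protocol has \emph{utility gap} $\gamma$ if a wrong
answer costs them more than $1/\gamma$ of a unit budget.

Such a verifier can be remarkably weak. The main theorem of Chen, McCauley and
Singh~\cite{CMS18} says that with several provers, logarithmic time and
logarithmic communication suffice for all of $\Ppar$, the class of languages
decidable in polynomial time with nonadaptive $\NP$ queries. It also says that
polynomial communication gives nothing more.

Their proof, the only one we know of, has three parts. The first is the
circuit-based single-prover protocol of Azar and Micali~\cite{AM13} for $\Ppar$,
which uses polynomial communication and is imported as a theorem. The second is
a five-round, two-prover simulation that compresses the transcript of an
arbitrary rational protocol while preserving its incentives. The third is an
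upper bound for protocols with logarithmic communication. The aim of this paper
is to prove the theorem without the first two parts.

\paragraph{\bf One Bid.}
Consider a machine that asks its $\NP$ queries in parallel. The statement ``some
$k$ of the queries have answer yes, and the machine outputs $c$ when exactly
these are answered yes'' is a single $\NP$ statement. For the largest $k$ at
which it can hold, it holds only for the correct output $c$. We therefore let
the provers bid a pair $(c,k)$, and test the bid classically.

\paragraph{\bf One Payment.}
A rejected bid earns nothing, and an accepted bid earns the binary fraction
$0.11\ldots1k$. The leading ones make any risk of rejection more costly than
anything that could be gained by inflating $k$. The trailing digits make a
higher true bid better than a lower one. This is the whole incentive analysis.
The verifier never pays separately for a gate or an oracle query, and it needs
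no scoring rule.

\subsection{Results and Contributions}

\paragraph{\bf Time-efficient rational proofs.}
Theorem~\ref{thm:time} is the main theorem of~\cite{CMS18} (Theorem~2 there). We
prove both directions from the definitions. The lower bound combines the bid and
the payment above with a spot check of a Cook--Levin table. The resulting
protocol has three rounds in place of five. The upper bound applies directly to
protocols with polynomial communication, so neither direction needs a simulation
of one protocol by another.

\paragraph{\bf Space-efficient rational proofs.}
Theorem~\ref{thm:space} is the characterization of one-round protocols with
logarithmic space and randomness (Theorem~3 of~\cite{CMS18}). As in the original
proof, the utility gap is determined up to a constant factor. Only the test of
the bid has to change. The original proof invokes a proof system of Condon and
Ladner~\cite{CL95} and a logspace characterization of bounded-query classes due
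to Wagner~\cite{Wag90}; ours invokes neither result.

\smallskip
We do not treat the results of~\cite{CMS18} on constant communication or on
converting rational proofs into classical ones.

\subsection{Additional Related Work}

The ingredients of our proof are classical, and our contribution is the way they
are combined. Lemma~\ref{lem:bid} is the census argument for parallel $\NP$
queries~\cite{Hem89,BH91,Wag90}. For related descriptions of $\Ppar$ by
optimization and by nondeterministic machines, see Krentel~\cite{Kre88} and
Spakowski and Vogel~\cite{SV00}. Lemma~\ref{lem:table} is the table construction
behind the Cook--Levin theorem~\cite{Coo71,Lev73}. Checking one prover against a
single answer of another is due to Fortnow, Rompel and Sipser~\cite{FRS94}. The
test in Section~\ref{sec:space} fingerprints successive configurations,
following Lipton~\cite{Lip90} and Condon~\cite{Con93}.

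The payment rules closest to ours are in~\cite{CMS16,CMS18}. For an $\NP$ or
$\mathsf{NEXP}$ query, they pay $1/2$ for a no and $1$ for a yes that passes a
classical test. These payments are averaged over the queries, which implicitly
rewards the number of yes answers. In that scheme the verifier simulates the
oracle machine, which a logarithmic-time verifier cannot do; we move the
simulation into the statement being tested. Another protocol in~\cite{CMS16} has
a prover announce an optimal value, and elicits that value with a scoring rule.
Our upper bound locates the best payment by parallel queries just as
in~\cite{CMS16,CMS18}, but certifies a payment by a list of transcripts in place
of a whole strategy.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{CMS16,CMS18}. On an input $x$ of length $n$, a
polynomial-time verifier $V$ with private coins exchanges messages with at most
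polynomially many computationally unbounded provers $P_1,P_2,\ldots$. The
provers speak in odd rounds and the verifier in even rounds. The protocol limits
the lengths of the messages, and its \emph{communication} is the maximum total
number of bits sent. The first bit sent by $P_1$ is the \emph{answer bit} $c$,
which $V$ outputs. At the end $V$ computes a payment in $[0,1]$.

A prover's \emph{view} consists of the messages it has sent and received so far,
and its \emph{strategy} maps each view to its next message. The provers agree in
advance on a \emph{profile} $s$ of strategies, which may depend on $x$, and
cannot communicate afterwards. We write $u(s)$ for their expected payment, and
$L(x)\in\{0,1\}$ for the bit indicating whether $x\in L$.

\subsection{Rational Proofs and Utility Gap}

\begin{definition}[\cite{CMS16}]
A protocol is a \emph{rational proof} for $L$ if, for every $x$, every profile
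that maximizes $u$ has answer bit $L(x)$. It has \emph{utility gap} $\gamma(n)$
if, moreover, every profile $s$ with the other answer bit satisfies
$u(s)<\max_{s'}u(s')-1/\gamma(n)$.
\end{definition}

Throughout, $\gamma(n)$ is a positive integer that is polynomially bounded and
computable from $1^n$ in polynomial time. Functions such as $\log n$ are rounded
up.

\subsection{Computational Costs}

\paragraph{\bf Time.}
$\MRIP^t[C(n),K(n)]$ is the class of languages that have a rational proof with
an $O(\log n)$-time verifier, communication $C(n)$, $K(n)$ rounds and polynomial
utility gap. The verifier is a multitape Turing machine with random access to
the input and to the provers' messages. It knows $n$ in binary; as usual, it can
find $n$ by binary search.\footnote{If payments are written as binary fractions,
the polynomial gap is automatic. The verifier flips $O(\log n)$ coins and writes
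$O(\log n)$ digits, so all expected payments are multiples of one number
$2^{-O(\log n)}$.}

\paragraph{\bf Space.}
$\RIP^{s,r}[C(n),K(n),\gamma(n)]$ is the corresponding class for one prover,
utility gap $\gamma(n)$, and a polynomial-time verifier that uses $O(\log n)$
space and $O(\log n)$ coins.

\paragraph{\bf Queries.}
A language is in $\Ppar$ if it is decided by a polynomial-time machine that
first lists queries to a language $B\in\NP$ and then receives all the answers.
It is in $\Pgam$ if $O(\gamma(n))$ queries suffice. We clock the machine, so that
it outputs a bit in polynomial time even when the answers are wrong.

\section{Verification in Logarithmic Time}\label{sec:time}

\begin{theorem}\label{thm:time}
$\MRIP^t[\poly(n),\poly(n)]=\MRIP^t[O(\log n),O(1)]=\Ppar$. Two provers and
three rounds suffice for the protocols with logarithmic communication.
\end{theorem}

We begin with the lower bound. Let $M$ decide $L$ with parallel queries
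$q_1,q_2,\ldots$ to $B\in\NP$. Let $m=m(n)\ge1$ bound the number of queries,
where $m$ is polynomially bounded and polynomial-time computable. Let $\ell$ be
the number of binary digits of $m$, so that $m<2^\ell\le 2m$.

\paragraph{\bf Bids.}
A \emph{bid} is a string $z=ck$ consisting of a bit $c$ followed by a binary
string $k$, which we also read as an integer. The bid is \emph{valid} for $x$ if
$k$ has $\ell$ digits and there is a set $S$ of exactly $k$ indices such that
\begin{itemize}[nosep]
\item $q_i\in B$ for every $i\in S$, and
\item $M$ outputs $c$ on input $x$ when the queries indexed by $S$ are answered
yes and all others are answered no.
\end{itemize}
Let $Y=\{i: q_i\in B\}$, $k^*=|Y|$ and $c^*=L(x)$.

\begin{lemma}\label{lem:bid}
The set of pairs $(x,z)$ with $z$ valid for $x$ is in $\NP$. The bid $c^*k^*$ is
valid, and every other valid bid $ck$ has $k<k^*$.
\end{lemma}

\begin{proof}
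A certificate consists of $S$ and a witness for each $q_i$ with $i\in S$. The
first condition on $S$ says that $S\subseteq Y$. So either $|S|<k^*$ or $S=Y$,
and in the latter case $M$ receives the true answers and outputs $c^*$. \qed
\end{proof}

\paragraph{\bf Paying for a bid.}
A \emph{$d$-test} is a protocol in which $P_1$'s first message begins with a bid
and $V$ finally accepts or rejects, such that
\begin{itemize}[nosep]
\item each valid bid is made by some profile that is always accepted, and
\item every profile that does not make a valid bid is rejected with probability
at least $2^{-d}$.
\end{itemize}

\begin{lemma}\label{lem:pay}
Run a $d$-test. Pay $0$ if it rejects, and if it accepts the bid $ck$, pay the
binary fraction
\[
R(k)=0.\underbrace{11\ldots1}_{d+1}k .
\]
This is a rational proof for $L$ with utility gap $2^{d+3}m$.
\end{lemma}

\begin{proof}
If $k$ has $\ell$ digits, then $R(k)=1-2^{-d-1}+k\,2^{-d-\ell-1}$. By bidding
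$c^*k^*$ the provers can earn $R(k^*)$. A profile with the wrong answer bit does
not make this bid. If it makes no valid bid, it earns at most
$1-2^{-d}\le R(k^*)-2^{-d-1}$. If it makes a valid bid, then $k<k^*$ by
Lemma~\ref{lem:bid}, so it earns at most $R(k^*)-2^{-d-\ell-1}$. In both cases it
falls short of the optimum by at least $2^{-d-\ell-1}>1/(2^{d+3}m)$. \qed
\end{proof}

\paragraph{\bf Testing a bid.}
What remains is a classical test of an $\NP$ statement. We write out its
Cook--Levin table, to make clear that logarithmic time is enough.

Let $\lambda\ge1$ be the number of binary digits of $n$. Fix a constant $a$ with
$\ell+1\le a\lambda$ for all $n$, and allow only bids of at most $a\lambda$ bits.
By Lemma~\ref{lem:bid} there is a deterministic one-tape machine $D$ with the
following properties. It starts in cell $0$ with $x$ on one track, $z$ on a
second, and arbitrary bits $w$ on a third. It never moves left of cell $0$, and
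it accepts or rejects within $\poly(n)$ steps for every $w$. It accepts for some
$w$ if and only if $z$ is valid for $x$.

Choose a constant multiple $b$ of $\lambda$ so that $N=2^b\ge4$ exceeds the
running time of $D$. Then $D$ stays in cells $0,\ldots,N-1$, and we may index its
tape cyclically by $\mathbb Z_N$. Describe each cell by a symbol from a fixed
alphabet $\Sigma$, recording its contents and, if the head is there, the state.
A fixed function $\delta:\Sigma^3\to\Sigma$ gives the next symbol of a cell from
the current symbols of its left neighbor, itself and its right neighbor. Halted
configurations stay unchanged.

A \emph{table} is any map $T:\{0,\ldots,N\}\times\mathbb Z_N\to\Sigma$. For
$0\le t<N$ and $j\in\mathbb Z_N$, the \emph{window} $(t,j)$ consists of the four
cells
\[
(t,j-1),\quad (t,j),\quad (t,j+1),\quad (t+1,j).
\]
Symbols $\sigma_1,\sigma_2,\sigma_3,\sigma_4$ for these cells are \emph{legal} if
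\begin{enumerate}[label=(\alph*),nosep,leftmargin=*]
\item $\sigma_4=\delta(\sigma_1,\sigma_2,\sigma_3)$;
\item $\sigma_4$ does not contain the rejecting state; and
\item when $t=0$, $\sigma_2$ is an initial symbol for cell $j$. That is, it holds
$x_j$ and $z_j$ (blank past the ends of these strings), one bit of $w$, and
nothing else, except that for $j=0$ it also holds the start state.
\end{enumerate}

\begin{lemma}\label{lem:table}
The bid $z$ is valid for $x$ if and only if some table is legal in every window.
\end{lemma}

\begin{proof}
If $z$ is valid, take the successive configurations of an accepting run as the
rows. Conversely, suppose every window is legal. By~(c), row $0$ is the initial
configuration for some $w$. By~(a) and induction, row $t$ is the configuration
after $t$ steps. So $D$ has halted in row $N$, and by~(b) it has accepted. \qed
\end{proof}

\begin{figure}[H]
\centering
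\fbox{\begin{minipage}{0.95\textwidth}
On input $x$:
\begin{enumerate}[nosep,leftmargin=*]
\item $P_1$ sends a bid $z=ck$ of at most $a\lambda$ bits.
\item $V$ picks a uniformly random window $(t,j)$ and, independently, a uniformly
random $e\in\{1,2,3,4\}$. It sends $(t,j)$ to $P_1$, and sends the coordinates of
the $e$th cell of the window to $P_2$.
\item $P_1$ returns four symbols $\sigma_1,\ldots,\sigma_4$, and $P_2$ returns
one symbol $\tau$. (A malformed symbol is read as a fixed element of $\Sigma$.)
\end{enumerate}
$V$ accepts if $\sigma_1,\ldots,\sigma_4$ are legal for the window and
$\sigma_e=\tau$. It pays as in Lemma~\ref{lem:pay} with $d=2b+2$.
\end{minipage}}
\caption{A two-prover, three-round rational proof for $L\in\Ppar$.}
\label{fig:time}
\end{figure}

\begin{lemma}\label{lem:time}
$\Ppar\subseteq\MRIP^t[O(\log n),3]$, using two provers.
\end{lemma}

\begin{proof}
We check that Figure~\ref{fig:time} describes a $(2b+2)$-test. If the bid is
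valid, both provers answer from the table given by Lemma~\ref{lem:table}, and
$V$ always accepts.

Now fix a profile with an invalid bid. The answers of $P_2$ form a table $T$,
and by Lemma~\ref{lem:table} some window of $T$ is illegal. The answer of $P_1$
for this window does not depend on $e$, and it is either illegal or different
from $T$ in one of the four cells. Hence $V$ rejects on at least one of its
$4N^2=2^{2b+2}$ equally likely choices. By Lemma~\ref{lem:pay}, the protocol is a
rational proof for $L$ with utility gap $32N^2m=\poly(n)$.

The verifier marks off $b$ tape cells, flips $2b+2$ coins, and increments or
decrements at most one coordinate. To check legality it tests whether $t$ and
$j$ are zero, reads $x_j$ and $z_j$, and consults a fixed finite list. To pay, it
writes $2b+3$ ones and copies $k$. Thus both time and communication are
$O(\log n)$. \qed
\end{proof}

\paragraph{\bf The upper bound.}
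For the converse, the relevant restriction on the verifier is its number of
coins. The next lemma allows polynomially many provers and rounds.

\begin{lemma}\label{lem:upper}
Suppose $L$ has a rational proof with a polynomial-time verifier, $O(\log n)$
coins, polynomial communication and utility gap $\gamma=\gamma(n)$. Then $L$ is
decidable in polynomial time with $2\gamma+2$ parallel $\NP$ queries.
\end{lemma}

\begin{proof}
For each $c\in\{0,1\}$ and $i\in\{0,\ldots,\gamma\}$, ask whether some profile
$s$ has answer bit $c$ and $u(s)\ge i/\gamma$. Let $u^*$ be the optimal expected
payment. The largest $i$ that receives a yes is $i^*=\lfloor\gamma u^*\rfloor$.
A profile with the wrong answer bit earns less than $u^*-1/\gamma<i^*/\gamma$.
So $L(x)$ is the only $c$ for which $(c,i^*)$ receives a yes, and we output it.

To see that these are $\NP$ queries, guess one full transcript for each of the
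polynomially many coin strings, and check in polynomial time that
\begin{enumerate}[label=(\roman*),nosep,leftmargin=*]
\item each transcript obeys the length limits, and its verifier messages are
those that $V$ would send with these coins;
\item a prover that has the same view in two transcripts sends the same next
message in both; and
\item the answer bit is $c$ and the average payment is at least $i/\gamma$.
\end{enumerate}
The transcripts of a profile of the required kind pass these checks. Conversely,
given a list that passes, (ii) lets us define a profile that sends the listed
message on every listed view and behaves arbitrarily elsewhere. By~(i) and
induction on rounds, this profile produces exactly the listed transcripts.
By~(iii), it is of the required kind. \qed
\end{proof}

A logarithmic-time verifier flips $O(\log n)$ coins. Lemmas~\ref{lem:time}
and~\ref{lem:upper} therefore give
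\[
\Ppar\subseteq\MRIP^t[O(\log n),O(1)]\subseteq\MRIP^t[\poly(n),\poly(n)]
\subseteq\Ppar,
\]
which completes the proof of Theorem~\ref{thm:time}.

\section{Verification in Logarithmic Space}\label{sec:space}

The gap in Lemma~\ref{lem:pay} is $2^{d+3}m$, so a test with constant $d$ gives a
gap proportional to the number of queries. A logarithmic-space verifier has time
to see the whole table, and this makes $d=1$ possible.

\begin{theorem}\label{thm:space}
For every polynomially bounded, polynomial-time computable $\gamma(n)\ge1$,
\[
\RIP^{s,r}[\poly(n),1,O(\gamma(n))]=\Pgam .
\]
This holds even if the verifier must read the prover's message once, from left
to right.\footnote{The statement in~\cite{CMS18} writes $\gamma(n)$ for the gap,
and its proof gives $O(\gamma(n))$. The constant factor cannot be dropped: with
payments in $[0,1]$, no loss can exceed $1$, as a gap of $1$ would require.}
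\end{theorem}

Lemma~\ref{lem:upper} gives the upper bound. For the lower bound, take
$L\in\Pgam$, let $m(n)$ be a constant multiple of $\gamma(n)$ that bounds the
number of queries, and keep the bids and tables of Section~\ref{sec:time}. Let
$p$ be the least prime greater than $\max(2N,|\Sigma|)$, and identify the symbols
of $\Sigma$ with distinct elements of $\mathbb F_p$. For a table $T$, define
polynomials over $\mathbb F_p$ by
\[
f_t(X)=\sum_{j=0}^{N-1}T(t,j)X^j,\qquad
g_t(X)=\sum_{j=0}^{N-1}\delta\bigl(T(t,j-1),T(t,j),T(t,j+1)\bigr)X^j .
\]
Condition~(a) holds in every window exactly when $f_{t+1}=g_t$ for all $t<N$.

\begin{figure}[H]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
On input $x$:
\begin{enumerate}[nosep,leftmargin=*]
\item The prover sends a bid $z=ck$ of at most $a\lambda$ bits, a separator, and
a table $T$ listed row by row.
\item $V$ stores $z$ and privately picks $\alpha\in\{0,\ldots,2N-1\}$ uniformly
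at random.
\item While reading $T$, $V$ rejects if the message is malformed, if
condition~(b) or~(c) fails in some window, or if
$f_{t+1}(\alpha)\ne g_t(\alpha)$ for some $t<N$.
\end{enumerate}
Otherwise $V$ accepts. It pays as in Lemma~\ref{lem:pay} with $d=1$.
\end{minipage}}
\caption{A one-round, logarithmic-space rational proof for $L\in\Pgam$.}
\label{fig:space}
\end{figure}

\begin{lemma}\label{lem:space}
The protocol in Figure~\ref{fig:space} is a rational proof for $L$ with utility
gap $16m=O(\gamma(n))$. Its verifier runs in polynomial time, uses $O(\log n)$
space and coins, and reads the message once from left to right.
\end{lemma}

\begin{proof}
A valid bid followed by a legal table is always accepted. Suppose the bid is
invalid, the message is well formed, and conditions~(b) and~(c) hold everywhere.
By Lemma~\ref{lem:table}, condition~(a) fails somewhere. So some $f_{t+1}-g_t$ is
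a nonzero polynomial of degree less than $N$, fixed before $\alpha$ is chosen.
Fewer than $N$ of the $2N$ choices of $\alpha$ are roots of it, so $V$ rejects
with probability at least $1/2$. The protocol is thus a $1$-test, and
Lemma~\ref{lem:pay} gives the gap.

The verifier flips $b+1$ coins. Since $p=O(N)$ by Bertrand's postulate, it finds
$p$ by trial division in logarithmic space. Conditions~(b) and~(c) each concern
one symbol of the table at a time. While reading row $t$, the verifier
accumulates $f_t(\alpha)$ and $g_t(\alpha)$ and remembers $g_{t-1}(\alpha)$. For
this it needs only its position, the current power of $\alpha$, the last three
symbols read, and the first two symbols of the row (for the terms that wrap
around). It never has to compute $\gamma(n)$, because the correct length of $k$
is part of the validity of the bid. \qed
\end{proof}

Together with Lemma~\ref{lem:upper}, this proves Theorem~\ref{thm:space}.

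\end{document}
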